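# Arbitrary Polynomial Separations Between Quantum Recurrent Networks and Full-Context Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Anschuetz and Gao proved polynomial memory separations of arbitrary degree between hypergraph recurrent neural networks and classical sequence models. Their bound is smaller than the sequence length, so it does not restrict the width of a Transformer that caches every token. We show that the advantage survives when this cache is free. Our task is to read a random hypergraph on $n$ vertices, given as $\ell$ bits that select hyperedges of size at most $k$, and to sample the $X$-basis measurement of its hypergraph state. A quantum recurrent network does so exactly with $O(n)$ qubits and one gate or measurement per token. We consider $L$-layer causal networks that combine full attention with arbitrary recurrence, have finite-precision states, and use no chain of thought. For $16\le k\le n/(100(L+1)^2)$, they need width $\ell^{1/(20(L+1)^2)}/n^5$ to improve on the cross entropy of a uniform guess by any constant. At fixed depth, this gives separations of any polynomial degree for constant $k$, and exponential separations for $k$ proportional to $n$.

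## 1 Introduction

Most evidence for quantum advantage rests on complexity-theoretic conjectures. Advantages in memory are an exception. There are tasks for which a few qubits provably replace exponentially many bits [4, 5], and one has been performed on hardware [6]. Separations in memory have also been proved for sequence learning [2, 3]. In particular, Anschuetz and Gao [1] introduced *$k$-hypergraph recurrent neural networks* ($k$-HRNNs). They showed that, under regularity assumptions, a classical network needs latent dimension $\binom nk-1$ to imitate a $k$-HRNN on $n$ qubits.

It is less clear what such results say about Transformers [7]. A Transformer stores a vector for every token and may consult all of them later. The task of Ref. [1] has more than $\binom nk$ tokens, so a cache holding one number per token already meets the lower bound. The same limitation affects every memory lower bound, since storing the input always suffices. The size of a Transformer is instead governed by its width and depth.

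Chen, Peng and Wu [8] proved the first unconditional width bound for multilayer decoder-only Transformers. For a function composition task on $\ell$ tokens, they showed that $L$ layers require width $\ell^{2^{-4L}}$. Ye et al. [9] extended this to hybrids of attention and recurrence. Closest to our question, Arunachalam, Dutt, Krovi and Sengupta [10] separated quantum circuits from decoder-only Transformers using an iterated indexing problem. These bounds concern networks that are correct on every input, and their tasks are built from table lookups. Lookups are poorly suited to quantum *recurrent* networks, because a quantum memory that reads a table before its index must be about as large as the table [11].

Here we show that the HRNNs of Ref. [1] themselves generate data that is hard for attention. The separation has three features:

1. **Free context.** The classical network may attend to all earlier tokens in every layer, and may also carry an arbitrary recurrent state. Only its depth and width are counted.
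2. **Random inputs and constant error.** The input is a uniformly random hypergraph. A narrow classical network has essentially the cross entropy of a uniform guess, while the HRNN does better by $0.72$ nats.
3. **Arbitrary degree.** For each $L$ and $c$, an HRNN with $O(n)$ qubits and constant-size gates forces width above $n^c$ at depth $L$. With growing hyperedges, $O(\log\ell)$ qubits force width $\ell^{\Omega(1)}$.

Our bounds require causal attention and finite-precision states, and they do not cover a chain of thought.

The proof compares two facts. First, different endings of the input measure the quantum memory in nearly unbiased bases. Predicting the outcomes for $P$ such endings therefore takes $\Omega(P)$ bits about the earlier input, even when $P\gg n$. Second, for any narrow causal network one can find $P$ such endings whose outputs are all determined by far fewer than $P$ bits. The first fact is a low-degree analogue of the concentration argument that Kretschmer et al. [6] gave for Haar-random states. The second is an average-case form of the indistinguishable decomposition of Ref. [8].

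Section 2 defines the models, and Sec. 3 defines the task. Section 4 states and explains the separation, and Sec. 5 discusses its limits. Complete proofs are in the appendices.

## 2 Preliminaries

### 2.1 Hypergraph Recurrent Neural Networks

The unit cell of a qubit $k$-HRNN [1] applies a token-dependent multi-controlled phase on at most $k$ qubits and then performs a token-dependent measurement. We need two of these operations: the gate
$$\mathrm{C}Z_e|v\rangle=(-1)^{\prod_{j\in e}v_j}|v\rangle,\qquad e\subseteq[n],$$
and the measurement of one Pauli operator $X_j$. As in Appendix E of Ref. [1], the memory starts in $|+\rangle^{\otimes n}$. If gates must act on exactly $k$ qubits, smaller hyperedges can be padded with $k-1$ spectator qubits in the state $|1\rangle$.

We write $N=2^n$ and $\binom{n}{\le j}=\sum_{i\le j}\binom ni$. Bit strings are added modulo $2$, and juxtaposition denotes concatenation. The letter $C$ denotes absolute constants.

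### 2.2 Neural Sequence Learning with Attention

A *causal network* of depth $L$ reads $\ell$ input tokens followed by $n$ readout tokens. The state $h_i^0$ is an arbitrary function of the position $i$ and its token. For $\lambda=1,\dots,L$, the network computes
$$o_i^\lambda=A_{\lambda,i}\big(h_1^{\lambda-1},\dots,h_i^{\lambda-1}\big),\qquad \big(h_i^\lambda,s_i^\lambda\big)=F_{\lambda,i}\big(h_i^{\lambda-1},o_i^\lambda,s_{i-1}^\lambda\big).$$
Here $A_{\lambda,i}$ is the attention map, and $s_i^\lambda$ is a recurrent state with fixed initial value. The maps $F_{\lambda,i}$ are arbitrary. We say that the network has *width* $W$ if it satisfies two assumptions.

**Assumption 2.1 (Finite precision).** Each $h_i^\lambda$, $o_i^\lambda$ and $s_i^\lambda$ is a string of $W$ bits.

**Assumption 2.2 (Attention).** Let $c<i$, and let $\eta_1,\dots,\eta_m$ be strings of states at positions $c+1,\dots,i$ with the same last entry. As $\pi$ ranges over strings of $c$ states, the tuple $\big(A_{\lambda,i}(\pi\eta_j)\big)_{j\le m}$ takes at most $(2m)^W$ values.

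The second assumption says that a prefix gives a short answer to each individual query. Appendix C verifies it for exact softmax attention. With $H$ heads of dimension $d$ and outputs rounded to $b$ bits, one may take $W=O(Hdb)$. The class thus contains decoder-only Transformers, recurrent networks and their hybrids.

We allow two ways of generating an output $y\in\{0,1\}^n$.

- In **autoregressive mode**, the maps are deterministic. The $j$th readout token is $y_{j-1}$, or a blank if $j=1$. The state $h^L_{\ell+j}$ determines the real number $q(y_j\mid x,y_{<j})$. This is how language models are ordinarily sampled.
- In **sampling mode**, all maps may depend on a shared random seed of any length, independent of the input $x$. The readout tokens are blank, and $y$ is any function of the seed and $h^L_{\ell+1},\dots,h^L_{\ell+n}$. This includes every stochastic recurrent model with $W$ bits of memory.

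Either mode defines a distribution $q(y\mid x)$. For a target $p(y\mid x)$ and uniform $x$, its cross entropy is
$$\operatorname{CE}(q)=-\mathbb E_x\sum_y p(y\mid x)\ln q(y\mid x).$$
We write $\operatorname{TV}(p,q)$ for the total variation distance between the two joint laws of $(x,y)$.

## 3 Hypergraph Readout

List the nonempty subsets of $[n]$ of size at most $k$ as $e_1,\dots,e_\ell$, in any order of nonincreasing size. Thus $\ell=\binom n{\le k}-1$. On input $x\in\{0,1\}^\ell$, the HRNN applies $\mathrm CZ_{e_i}$ at step $i$ if $x_i=1$. It then measures $X_1,\dots,X_n$, one per readout token. Define
$$f_x(v)=\sum_{i}x_i\prod_{j\in e_i}v_j,\qquad Z_x(y)=\frac1{\sqrt N}\sum_{v\in\mathbb F_2^n}(-1)^{f_x(v)+y\cdot v}.$$
The outcomes have distribution
$$p(y\mid x)=Z_x(y)^2/N.$$
The *$(n,k)$-hypergraph readout* task is to model $p$ for uniformly random $x$. With the conventions of Sec. 2.1, it is a restriction of the translation task in Sec. 4.1 of Ref. [1]. The HRNN performs it exactly.

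A suffix $\sigma\in\{0,1\}^u$ can be viewed as choosing the basis in which the state prepared by the first $\ell-u$ tokens is measured. Let $g_\sigma=f_{0^{\ell-u}\sigma}$ and
$$M=\ell^{1/10}.$$
Call $\sigma$ *flat* if
$$\big|\mathbb E_v(-1)^{g_\sigma(v)+y\cdot v}\big|\le 1/M\quad\text{for every }y.$$
Call two suffixes of equal length *unbiased* if their sum is flat. Equivalently, all overlaps between their measurement bases have magnitude at most $1/M$.

## 4 Arbitrary Polynomial Width Separations Over Causal Networks

For the rest of the paper, assume
$$L\ge1,\qquad k\ge16,\qquad n\ge100(L+1)^2k,\tag{1}$$
and put
$$W_*=n^{-4}\,\ell^{1/(20(L+1)^2)}.$$
We have not optimized the constants. The separation follows from two propositions.

**Proposition 4.1.** *Let $\sigma_1,\dots,\sigma_P\in\{0,1\}^u$ be pairwise unbiased, with $P\le M$. Fix outcomes $y_\alpha$ and weights $\theta_\alpha\in[-1,1]$, and set*
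$$Q(a)=\sum_{\alpha=1}^P\theta_\alpha\big(Z_{a\sigma_\alpha}(y_\alpha)^2-1\big).$$
*For a uniform prefix $a\in\{0,1\}^{\ell-u}$ and every positive even $\kappa\le P$,*
$$\mathbb E\,Q(a)^\kappa\le2^u\big(C\sqrt{\kappa P}\big)^\kappa.$$

**Proposition 4.2.** *Consider a deterministic causal network with blank readout tokens, depth $L$ and width $W\le W_*/2$. Let $\delta=4(W/W_*)^{L+1}$. There are numbers $P\le M$, $u<\ell$ and $D$ with $D+u+2\le\delta P$, and random variables $(a,\tau,R)$, such that:*

1. *The prefix $a\in\{0,1\}^{\ell-u}$ is uniform and independent of $\tau$.*
2. *For each value of $\tau$, the record $R$ takes at most $2^D$ values.*
3. *The pair $(\tau,R)$ determines suffixes $\sigma_1,\dots,\sigma_P$, and it determines the top-layer readout states on every input $a\sigma_\alpha$.*
4. *Each $a\sigma_\alpha$ is uniform on $\{0,1\}^\ell$.*
5. *The suffixes are pairwise unbiased with probability at least $1-(L+1)N^{-2}$.*

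### 4.1 Intuition Behind Proposition 4.1

Suppose first that the $N$ signs $(-1)^{f_x(v)}$ were independent. Amplitudes along nearly orthogonal vectors would then behave like independent Gaussians. Making $P$ prescribed outcomes unusually likely on average would be an event of probability $2^{-\Omega(P)}$.

For constant $k$, however, there are exponentially many signs and only polynomially many random bits. We must therefore control the parity constraints among the signs. We show that there are at most $N^{0.38w}$ minimal constraints on $w$ points, while each affects the relevant moments by a relative amount of at most $N^{-0.4w}$. Their total effect is bounded.

This proposition is where quantum memory matters. For a classical source with $n$ bits of memory, one $n$-bit record of the prefix would serve all suffixes at once.

### 4.2 Intuition Behind Proposition 4.2

We grow a tree of suffixes backward from the end of the input, adding one block for each layer. Suppose that a record determines the first $r$ layers at the final positions. We resample the preceding block $m$ times, conditioned on that record. This multiplies the number of suffixes by $m$.

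In layer $r+1$, the final positions ask the same queries for all $m$ versions of the block. One set of answers from the remaining prefix therefore serves them all. This saving is the central idea of Chen, Peng and Wu [8]. Conversely, causality means that the states inside the new block are shared by all of its continuations. Nothing has to be recorded separately for each complete suffix.

Conditional resampling keeps every input uniformly distributed. Taking the block longer than the record makes its versions mutually unbiased.

### 4.3 Main Result

**Theorem 4.3 (Width lower bound).** *Assume (1), and let $n$ exceed a sufficiently large absolute constant. Let $q$ be generated, in either mode, by a causal network of depth $L$ and width*
$$W\le n^{-5}\,\ell^{1/(20(L+1)^2)}.$$
*On $(n,k)$-hypergraph readout,*
$$\operatorname{CE}(q)\ge n\ln2-Cn^{-1/3}\qquad\text{and}\qquad\operatorname{TV}(p,q)\ge0.24.$$
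*The $k$-HRNN has cross entropy $\operatorname{CE}(p)\le n\ln2-0.72$.*

*If $J$ independent hypergraphs are presented in succession, each followed by its readout, the total variation distance is at least $1-2e^{-\Omega(J)}$.*

*Proof sketch.* A network that beats uniform guessing can select, or recognize, outcomes for which $Z_x(y)^2$ exceeds $1$ on average. Proposition 4.2 compresses its choices on $P$ unbiased suffixes into $D\ll P$ bits. Proposition 4.1, summed over all $2^D$ records, shows that the average excess is $O(\sqrt\delta)$. The full proof is in Appendix B. ∎

**Corollary 4.4.** *For large $n$, the conclusions of Theorem 4.3 hold in each of the following regimes.*

**(a)** *$L$ and the integer $c\ge1$ are fixed, $k=20(L+1)^2(c+6)$, and $W\le n^c$. Here $\ell=\operatorname{poly}(n)$ and the gates have constant size.*

**(b)** *$L$ is fixed, $k=\lfloor n/(100(L+1)^2)\rfloor$, and $W\le\ell^{1/(21(L+1)^2)}$. Here $n=\Theta(\log\ell)$.*

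**(c)** *$c\ge1$ is fixed, $k=\lfloor\sqrt n/10\rfloor$, $W\le n^c$, and $(L+1)^2\le k/(40(c+5))$. Thus one task on $O(\log^2\ell)$ qubits forces depth $\Omega\big(\sqrt{\log\ell/\log\log\ell}\big)$ at every polylogarithmic width.*

*Proof.* Condition (1) holds in each case. Substitute $(n/k)^k\le\ell\le(en/k)^k$ in Theorem 4.3. ∎

In the other direction, one recurrent layer of width $\ell+n$ can store the whole sequence and perform the task exactly. The necessary width in regime (b) is therefore $\ell^{\Theta(1)}$.

## 5 Discussion

A small quantum recurrent memory can outperform classical networks that keep their entire input and attend to it in every layer. Compared with Ref. [1], we bound the width per token, and we use the forward cross entropy on random inputs. We also assume finite precision where that work assumes smoothness, so neither theorem formally contains the other.

Three questions remain open. The first concerns the classical model. We do not treat a chain of thought, or hidden randomness combined with feeding outputs back to the bottom layer. Our argument spends one block on each round of attention, and generated tokens supply additional rounds. We also do not treat bidirectional attention, where comparable bounds face circuit complexity barriers [8].

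The second concerns training. In regime (b), the HRNN can be simulated classically in time polynomial in the length of one training sequence, as Appendix D explains. We do not prove that an optimizer converges, and we make no trainability claim in regimes (a) and (c).

The third is the dependence on depth. We know of no construction in which additional layers reduce the width to $\ell^{O(1/L^2)}$. It is possible that the required exponent does not decay with depth at all.

## References

[1] E. R. Anschuetz and X. Gao, "Arbitrary polynomial separations in trainable quantum machine learning," arXiv:2402.08606.

[2] X. Gao, E. R. Anschuetz, S.-T. Wang, J. I. Cirac and M. D. Lukin, "Enhancing generative models via quantum correlations," Phys. Rev. X **12**, 021037 (2022).

[3] E. R. Anschuetz, H.-Y. Hu, J.-L. Huang and X. Gao, "Interpretable quantum advantage in neural sequence learning," PRX Quantum **4**, 020338 (2023).

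[4] D. Gavinsky, J. Kempe, I. Kerenidis, R. Raz and R. de Wolf, "Exponential separations for one-way quantum communication complexity, with applications to cryptography," STOC (2007).

[5] A. Montanaro, "Quantum states cannot be transmitted efficiently classically," arXiv:1612.06546.

[6] W. Kretschmer et al., "Demonstrating an unconditional separation between quantum and classical information resources," arXiv:2509.07255.

[7] A. Vaswani et al., "Attention is all you need," NeurIPS (2017).

[8] L. Chen, B. Peng and H. Wu, "Theoretical limitations of multi-layer Transformer," arXiv:2412.02975.

[9] X. Ye, X. He, C. Liao, C. Wu and P. Lu, "A provable expressiveness hierarchy in hybrid linear-full attention," arXiv:2602.01763.

[10] S. Arunachalam, A. Dutt, H. Krovi and R. Sengupta, "Separating quantum circuits from classical LLMs," arXiv:2608.03962.

[11] A. Nayak, "Optimal lower bounds for quantum automata and random access codes," FOCS (1999).

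[12] P. Keevash and B. Sudakov, "Set systems with restricted cross-intersections and the minimum rank of inclusion matrices," SIAM J. Discrete Math. **18**, 713 (2005).

[13] I. Ben-Eliezer, R. Hod and S. Lovett, "Random low-degree polynomials are hard to approximate," Comput. Complexity **21**, 63 (2012).

[14] B. Lovitz and F. Petrov, "A generalization of Kruskal's theorem on tensor decomposition," arXiv:2103.15633.

[15] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-Gaussian concentration," Electron. Commun. Probab. **18**, no. 82 (2013).

[16] C.-C. Lin, A. Jaech, X. Li, M. R. Gormley and J. Eisner, "Limitations of autoregressive models and their alternatives," NAACL (2021).

[17] A. Kozachinskiy, "Lower bounds on transformers with infinite precision," arXiv:2412.20195.

## Appendix A: Random Hypergraph States

Put $\nu=n/k\ge400$. From $\nu^k\le\ell\le(e\nu)^k\le\nu^{5k/4}$ we obtain
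$$10^4\le M\le\nu^{k/8}\le2^{n/300}.\tag{2}$$
Let $\operatorname{ev}_d(v)$ be the vector, over $\mathbb F_2$, of the values at $v$ of all multilinear monomials of degree at most $d$, including $1$. We use three known results.

**Rank bound** [12, 13]. For any $2^s$ distinct binary points $v$, the vectors $\operatorname{ev}_d(v)$ span a space of dimension at least $\binom s{\le d}$. Hence a subspace of smaller dimension contains $\operatorname{ev}_d(v)$ for fewer than $2^s$ points.

**Splitting theorem** [14, Theorem 4, applied to a circuit]. Suppose that $w$ nonzero product tensors over a field form a *circuit*, meaning a minimal linearly dependent set. If their $j$th factors span a space of dimension $\rho_j$, then $\sum_j(\rho_j-1)\le w-2$.

**Hanson–Wright inequality** [15], in moment form. If $S$ is real with zero diagonal and $\xi$ has independent uniform signs, then for $\kappa\ge2$,
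$$\|\xi^{\mathsf T}S\xi\|_\kappa\le C\big(\sqrt\kappa\,\|S\|_F+\kappa\|S\|_{\rm op}\big).$$

### A.1 Most Suffixes Are Flat

The next lemma follows the moment argument of Ben-Eliezer, Hod and Lovett [13], with the parameters that we need. Set
$$\mu=M^{1/(2(L+1)^2)}=n^4W_*,\qquad K=3n^2\mu.$$

**Lemma A.1.** *For every $B\in[n,M]$ there is an integer $u<\ell$ with $B\le u\le KB$ such that a uniform suffix of length $u$ is flat with probability at least $1-2^{-B}$.*

*Proof.* Let $t=\lceil\log_2M\rceil+2$. By (1) and (2), $t\le n/100$ and $t\le2\ln M$. Let $j$ be the least positive integer with $\binom{n-2t}{\le j-1}\ge3B$. Then $2\le j\le k-1$, because $\binom{n-2t}{k-2}\ge(\nu/2)^{k-2}\ge3M$.

Take $u=\binom n{\le j}-1<\ell$. A uniform suffix of this length gives a uniform polynomial $g$ of degree at most $j$ with zero constant term. Let $\beta=\mathbb E_v(-1)^{g(v)}$, and choose an even $\kappa\in[3B-2,3B]$. For independent uniform points $v_i$,
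$$\mathbb E\beta^\kappa=\Pr\Big[\sum_{i=1}^\kappa\operatorname{ev}_j(v_i)=0\Big].$$

Write $v_i=(v_i',v_i'')\in\mathbb F_2^t\times\mathbb F_2^{n-t}$. The event above implies $\sum_iv_i'\otimes\operatorname{ev}_{j-1}(v_i'')=0$. Given the $v_i''$, this has probability $2^{-t\rho}$, where $\rho$ is the rank of the vectors $\operatorname{ev}_{j-1}(v_i'')$.

Reveal these vectors one at a time. Their span before each step has dimension less than $\binom{n-2t}{\le j-1}$. By the rank bound, the next vector lies in that span with probability at most $2^{-t}$. Therefore
$$\mathbb E\beta^\kappa\le\mathbb E\,2^{-t\rho}\le(2\cdot2^{-t})^\kappa\le(2M)^{-\kappa}.$$
Markov's inequality gives $\Pr[|\beta|>1/M]\le2^{-\kappa}$. Adding a linear function preserves the law of $g$, so the suffix fails to be flat with probability at most $2^{n-\kappa}\le2^{-B}$. The zero suffix is not flat, which forces $u\ge B$.

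Finally, the minimality of $j$ gives
$$u\le n^2\binom n{\le j-2}\le n^2\Big(1+\frac{4t}n\Big)^k\binom{n-2t}{\le j-2}\le3n^2M^{8k/n}B\le KB.\qquad∎$$

### A.2 Counting Parity Constraints

Call a set $U\subseteq\mathbb F_2^n$ a *check* if $\sum_{v\in U}\operatorname{ev}_k(v)=0$. The empty set is a check. For $U$ of even size,
$$\mathbb E_x\prod_{v\in U}(-1)^{f_x(v)}=\mathbf 1[U\text{ is a check}].\tag{3}$$

**Lemma A.2.** *Every nonempty check has at least $18$ points, and*
$$\sum_{U\text{ a check},\ |U|\le2M}N^{-0.4|U|}\le2.$$

*Proof.* Let $d=\lfloor k/4\rfloor$, so that $d\ge4$ and $d\ge k/5$. The coordinates of $\operatorname{ev}_d(v)^{\otimes4}$ are, with repetitions, exactly the monomials of degree at most $4d\le k$. These tensors sum to zero over any check. Since the field is $\mathbb F_2$, each check is a disjoint union of circuits of these tensors.

Among at most $17$ distinct points, each can be isolated by a product of at most $16$ affine functions. A circuit therefore has size $w\ge18$.

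Consider a circuit with $w\le2M$, and let $\rho$ be the rank of its vectors $\operatorname{ev}_d(v)$. The splitting theorem gives $4(\rho-1)\le w-2$, so
$$\rho\le0.28w<M.$$
With $s=\lfloor n/10\rfloor$, we also have
$$\binom s{\le d}\ge(\nu/3)^{k/5}\ge\nu^{k/8}\ge M.$$

To specify the circuit, first list $\lfloor0.28w\rfloor$ of its points whose vectors $\operatorname{ev}_d(v)$ span those of the rest. By the rank bound, this list confines the whole circuit to a set of fewer than $2^s\le N^{0.1}$ points. There are thus at most $N^{0.38w}$ circuits of size $w$.

The sum in the statement is at most the product of $1+N^{-0.4|U|}$ over circuits $U$ of size at most $2M$. This product is at most $\exp\big(\sum_{w\ge18}N^{-0.02w}\big)\le2$. ∎

### A.3 Proof of Proposition 4.1

Define unit vectors $\phi_\alpha\in\mathbb R^N$ and a matrix $S$ by
$$\phi_\alpha(v)=N^{-1/2}(-1)^{g_{\sigma_\alpha}(v)+y_\alpha\cdot v},\qquad S=\sum_\alpha\theta_\alpha\big(\phi_\alpha\phi_\alpha^{\mathsf T}-I/N\big).$$
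Write $\mathcal Q(\xi)=\xi^{\mathsf T}S\xi$. Then $Q(a)=\mathcal Q\big((-1)^{f_{a0^u}}\big)$. A uniform $x$ ends in $0^u$ with probability $2^{-u}$, and $\kappa$ is even. It therefore suffices to show that
$$\mathbb E_x\,\mathcal Q\big((-1)^{f_x}\big)^\kappa\le\big(C\sqrt{\kappa P}\big)^\kappa.\tag{4}$$

Unbiasedness gives $|\langle\phi_\alpha,\phi_{\alpha'}\rangle|\le1/M$ for $\alpha\ne\alpha'$, so the Gram matrix of the $\phi_\alpha$ has norm at most $2$. The matrix $S$ has zero diagonal and satisfies
$$\|S\|_{\rm op}\le3,\qquad\|S\|_F\le2\sqrt P,\qquad|S_{vv'}|\le P/N.$$
For *independent* signs $\xi$, the Hanson–Wright inequality and $\kappa\le P$ give $\|\mathcal Q(\xi)\|_\kappa\le C\sqrt{\kappa P}$. The same bound holds for every principal submatrix of $S$.

On $\{\pm1\}^N$, expand
$$\mathcal Q(\xi)^\kappa=\sum_Uc_U\prod_{v\in U}\xi_v.$$
Only sets of even size $w=|U|\le2\kappa$ occur. Fix such a set. For complex $\zeta$, replace $\xi_v$ by $\zeta\xi_v$ for all $v\in U$. This turns $\mathcal Q$ into $\mathcal Q_0+\zeta\mathcal Q_1+\zeta^2\mathcal Q_2$. Under independent signs,
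$$\|\mathcal Q_0\|_\kappa\le C\sqrt{\kappa P},\qquad\|\mathcal Q_1\|_\kappa\le\frac{2\sqrt\kappa\,wP}{\sqrt N},\qquad|\mathcal Q_2|\le\frac{w^2P}N.$$
The middle bound is Khintchine's inequality, applied after conditioning on the signs in $U$.

By (2), $wP\le2M^2\le N^{0.1}$. Hence, on the circle $|\zeta|=N^{0.4}$, the polynomial
$$G(\zeta)=\mathbb E_\xi\Big[(\mathcal Q_0+\zeta\mathcal Q_1+\zeta^2\mathcal Q_2)^\kappa\prod_{v\in U}\xi_v\Big]$$
has modulus at most $(C\sqrt{\kappa P})^\kappa$, after enlarging $C$.

A monomial of the $\kappa$th power contributes to $G$ only if it contains every variable in $U$. Thus $\zeta^w$ divides $G$. The maximum principle, applied to $G(\zeta)/\zeta^w$, gives
$$|c_U|=|G(1)|\le N^{-0.4w}\big(C\sqrt{\kappa P}\big)^\kappa.$$
By (3), the left side of (4) is the sum of $c_U$ over checks. Lemma A.2 now proves (4). ∎

### A.4 The Output Distribution

**Lemma A.3.** *Let $Z=Z_x(y)$ for independent uniform $x$ and $y$. Then $\mathbb EZ^2=1$ and $\mathbb EZ^4\le3$. As $n\to\infty$, uniformly in the $k$ allowed by (1),*
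$$\mathbb EZ^4\to3,\qquad\mathbb EZ^6\to15,$$
$$\mathbb E\,Z^2\ln Z^2\to2-\gamma-\ln2>0.729,\qquad\mathbb E(Z^2-1)_+\to\sqrt{2/(\pi e)}>0.483,$$
*where $\gamma$ is Euler's constant.*

*Proof.* The law of $Z_x(y)$ does not depend on $y$, so take $y=0$. Expand $Z^{2j}$ in the signs. The coefficient of a set $U$ is $N^{-j}$ times the number of $2j$-tuples in which exactly the points of $U$ occur an odd number of times. This coefficient is at most $(2j)!\,N^{-|U|/2}$.

By (3) and Lemma A.2, each fixed even moment differs from its value for independent signs by $O_j(N^{-0.1})$. The two agree exactly when $2j<18$. Hence $Z^2$ converges, in moments and in distribution, to the square of a standard Gaussian. The moment bounds give uniform integrability, and the stated limits are Gaussian integrals. ∎

## Appendix B: Proofs of the Width Separations

### B.1 Proof of Proposition 4.2

**Parameters.** Set
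$$m=\lfloor M^{1/(L+1)}\rfloor,\qquad P=m^{L+1}\le M,\qquad\Lambda=5LWK.$$
We have $m\ge\mu^{2(L+1)}/2$ and $\Lambda\le n^3\mu W$. Therefore
$$\frac{2n^2\Lambda^{L+1}}m\le4n^2\Big(\frac{n^3W}\mu\Big)^{L+1}\le\delta\le1.\tag{5}$$
In particular, $3n\le M$. Let $u_0$ be given by Lemma A.1 with $B=3n$.

The *tail* consists of the last $u_0$ input positions and the $n$ readout positions. It has at most $4nK$ positions. The *column* at position $i$ is the list $(h_i^\lambda,s_i^\lambda)_{\lambda=1}^L$, which has $2LW$ bits. Let $\tau=(\tau_1,\dots,\tau_m)$ consist of independent uniform strings of length $u_0$.

**Induction hypothesis.** For $r=0,\dots,L$, we construct a length $u_r$, a uniform prefix $a_r\in\{0,1\}^{\ell-u_r}$ independent of $\tau$, and a record $R_r$ with at most $2^{D_r}$ values for each $\tau$. The pair $(\tau,R_r)$ determines suffixes $\sigma_\alpha\in\{0,1\}^{u_r}$, indexed by $\alpha\in[m]^{r+1}$, with the following properties.

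- **(I)** Each $a_r\sigma_\alpha$ is uniform.
- **(II)** On each input $a_r\sigma_\alpha$, the following are almost surely given by fixed functions of $(\tau,R_r,\alpha)$: the column at $\ell-u_0$, the columns at all positions in $(\ell-u_r,\ell-u_0]$, and the tail states $h_i^r$.
- **(III)** The suffixes are pairwise unbiased with probability at least $1-(r+1)N^{-2}$.
- **(IV)** The budget $B_r:=D_r+u_r+3n$ satisfies $B_r\le n^2m^r(\Lambda+\dots+\Lambda^{r+1})$.

By (5), property (IV) implies $B_r\le\delta P\le M$. The proposition is therefore the case $r=L$.

**Base case.** Draw $a_0$ uniformly and independently of $\tau$. Let $R_0$ be the column at $\ell-u_0$, so that $D_0=2LW$, and let $\sigma_\alpha=\tau_\alpha$. Properties (I) and (II) are immediate.

Each pair of suffixes fails to be unbiased with probability at most $N^{-3}$, and $m^2\le N$. This gives (III). Finally, $B_0\le2LW+6nK\le n^2\Lambda$, which is (IV).

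**Resampling a block.** Suppose that stage $r<L$ has been constructed. Apply Lemma A.1 with $B=B_r$ to obtain $u_{r+1}$, where $u_r<u_{r+1}\le KB_r$. Split the prefix as $a_r=a_{r+1}b$, with $b$ of length $u_{r+1}-u_r$.

Given $(a_{r+1},\tau,R_r)$, draw $b_1,\dots,b_m$ independently from the conditional law of $b$. For every $j$,
$$(a_{r+1}b_j,\tau,R_r)\quad\text{has the same law as}\quad(a_r,\tau,R_r).\tag{6}$$
The new suffixes are $b_j\sigma_\alpha$. Equation (6) proves (I) for them. It also shows that the functions in (II) at stage $r$ remain correct on $a_{r+1}b_j\sigma_\alpha$. In particular, the layer-$r$ tail states do not depend on $j$.

**The new record.** Let $R_{r+1}$ consist of:

1. the old record $R_r$;
2. each $b_j$, together with the columns of that block on the prefix $a_{r+1}b_j$;
3. the attention outputs $o_i^{r+1}$ at every tail position, on every input $a_{r+1}b_j\sigma_\alpha$.

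The second item has at most $mu_{r+1}(1+2LW)$ bits.

To count the values of the third item, fix $\tau$ and the first two items. Fix also $\alpha$ and a tail position $i$. For each $j$, the string $\eta_j$ of layer-$r$ states at positions $\ell-u_{r+1}+1,\dots,i$ is now determined. These $m$ strings have the same last entry. By causality, they are preceded by one common string of states, namely that of $a_{r+1}$.

Assumption 2.2 therefore leaves at most $(2m)^W\le2^{nW}$ possibilities for the $m$ attention outputs together. There are $m^{r+1}$ choices of $\alpha$ and at most $4nK$ choices of $i$. We may thus take
$$D_{r+1}=D_r+mu_{r+1}(1+2LW)+4n^2KWm^{r+1}.$$
Using $u_{r+1}\le KB_r$, we obtain
$$B_{r+1}\le\Lambda\big(mB_r+n^2m^{r+1}\big),$$
which proves (IV).

The new record determines all columns required in (II). It also determines the tail values $h_i^r$ and $o_i^{r+1}$, and the recurrent state $s^{r+1}_{\ell-u_0}$ that enters the tail. Applying the maps $F_{r+1,i}$ from left to right gives every tail state $h_i^{r+1}$. This proves (II).

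**Unbiasedness.** Two new suffixes with the same index $j$ have the same difference polynomial as two old suffixes. It remains to treat distinct indices.

Let $\mathcal N$ be the set of blocks that have at least one non-flat continuation to length $u_{r+1}$. By Lemma A.1, its density is at most
$$2^{u_r}2^{-B_r}=2^{-D_r}N^{-3}.$$
Condition throughout on $a_{r+1}$ and $\tau$, so that $b$ is still uniform. For $j\ne j'$,
$$\Pr[b_j+b_{j'}\in\mathcal N]=\sum_{\varrho}\sum_z\Pr[b=z\mid R_r=\varrho]\,\Pr[R_r=\varrho,\ b\in z+\mathcal N].$$
The last factor is at most the density of $\mathcal N$, and $\varrho$ takes at most $2^{D_r}$ values. The sum is therefore at most $N^{-3}$.

Outside an event of probability $N^{-2}$, no sum $b_j+b_{j'}$ with $j\ne j'$ lies in $\mathcal N$. In that case $b_j\sigma_\alpha$ and $b_{j'}\sigma_{\alpha'}$ are unbiased for all $\alpha,\alpha'$. This proves (III) and completes the induction. ∎

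### B.2 Narrow Networks Cannot Identify Likely Outcomes

A *scorer* is a deterministic causal network with blank readout tokens whose top-layer readout states determine an outcome $y(x)$ and a weight $\theta(x)\in[-1,1]$.

**Theorem B.1.** *Assume (1). Every scorer of depth $L$ and width $W\le W_*/2$ satisfies*
$$\Big|\mathbb E_x\,\theta(x)\big(Z_x(y(x))^2-1\big)\Big|\le C\,(W/W_*)^{(L+1)/2}.$$

*Proof.* Apply Proposition 4.2. Each value of $(\tau,R)$ fixes the suffixes, outcomes and weights, and hence a function $Q_{\tau,R}$ of the form in Proposition 4.1. Every $a\sigma_\alpha$ is uniform, so the expectation in the theorem equals $\mathbb E\,Q_{\tau,R}(a)/P$.

Let $\Gamma$ be the event that the suffixes are pairwise unbiased. Choose an even $\kappa$ with $D+u\le\kappa\le\delta P$. Fix $\tau$, and sum Proposition 4.1 over the at most $2^D$ records for which $\Gamma$ holds. Since $a$ is uniform given $\tau$, this yields
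$$\mathbb E\big[\mathbf 1_\Gamma\,Q_{\tau,R}(a)^\kappa\,\big|\,\tau\big]\le2^{D+u}\big(C\sqrt{\kappa P}\big)^\kappa\le\big(2CP\sqrt\delta\big)^\kappa.$$
By Hölder's inequality, $\Gamma$ contributes at most $2C\sqrt\delta$ to the expectation.

We always have $|Q_{\tau,R}|/P\le N$, so the complement of $\Gamma$ contributes at most $(L+1)/N\le1/M\le\sqrt\delta$. ∎

### B.3 Proof of Theorem 4.3

Here $W\le W_*/n$, so the bound in Theorem B.1 is at most $\epsilon:=C/n$. Let $\mathsf u$ be the uniform law on $(x,y)$, and take expectations with respect to it. Write
$$Z=Z_x(y),\qquad\omega=Nq(y\mid x).$$
The target and the model have densities $Z^2$ and $\omega$ relative to $\mathsf u$, and
$$\operatorname{CE}(q)=n\ln2-\mathbb E[Z^2\ln\omega].$$
For large $n$, Lemma A.3 gives $\operatorname{CE}(p)\le n\ln2-0.72$ and $\operatorname{TV}(p,\mathsf u)\ge0.483$.

**Sampling mode.** For each seed, the network is a scorer with $\theta=1$. Averaging over the seed gives $\mathbb E[\omega Z^2]\le1+\epsilon$. By Jensen's inequality,
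$$\mathbb E[Z^2\ln\omega]\le\ln\mathbb E[Z^2\omega]\le\epsilon.$$

For total variation, consider the statistic $\min(Z^2,4)$. Its mean under the model is at most $1+\epsilon$. Since $\min(z,4)\ge z-z^2/16$, its mean under the target is at least
$$\mathbb EZ^4-\mathbb EZ^6/16=33/16-o(1).$$
The statistic lies in $[0,4]$, so $\operatorname{TV}(p,q)\ge17/64-o(1)>0.24$.

**Autoregressive mode.** An autoregressive network evaluates the probability of a given output in one forward pass, a property also exploited in Ref. [16]. Fix $y$ and build it into the embeddings at the readout positions. The top-layer readout states then determine $\omega$. Applying Theorem B.1 and averaging over $y$ gives
$$\big|\mathbb E\big[\psi(\omega)(Z^2-1)\big]\big|\le\epsilon\qquad\text{for every }\psi:[0,\infty)\to[-1,1].\tag{7}$$

Let $T=\epsilon^{-2/3}$. By (7), $\mathbb E[Z^2\min(\omega,T)]\le1+T\epsilon$. Now write $\ln\omega=\ln\min(\omega,T)+\ln_+(\omega/T)$. Apply Jensen's inequality to the first term. Apply Cauchy–Schwarz to the second, using $(\ln_+z)^2\le z$ and $\mathbb E\omega=1$. This gives
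$$\mathbb E[Z^2\ln\omega]\le T\epsilon+\sqrt{3/T}\le3\epsilon^{1/3}.$$

Taking $\psi=\mathbf 1[\omega>1]$ in (7) gives $\operatorname{TV}(p,q)\ge\operatorname{TV}(q,\mathsf u)-\epsilon$. The triangle inequality gives $\operatorname{TV}(p,q)\ge0.483-\operatorname{TV}(q,\mathsf u)$. Adding these proves $\operatorname{TV}(p,q)\ge0.24$ for large $n$.

**Repeated hypergraphs.** After a readout with outcome $y'$, the quantum memory is the $X$-basis state labelled by $y'$. The next outcome therefore has law $p(y+y'\mid x)$, and no reset is needed.

Fix all earlier inputs and outputs, and also the seed in sampling mode. On the next hypergraph, the classical network again satisfies Assumptions 2.1 and 2.2, because its earlier states are constants. The shift by $y'$ can be absorbed into its embeddings and output maps. The bounds above thus hold conditionally for each hypergraph.

In sampling mode, the statistic $\min(Z_x(y+y')^2,4)$ has conditional mean at most $1.1$ under the model and at least $2$ under the target. Azuma's inequality for the sum of these $J$ statistics gives distance at least $1-2e^{-\Omega(J)}$.

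In autoregressive mode, the two conditional laws of each $(x,y)$ have Bhattacharyya coefficient at most $\sqrt{1-0.24^2}<0.98$. Summing over the hypergraphs from last to first bounds the coefficient of the full laws by $0.98^J$. Their distance is therefore at least $1-0.98^J$. ∎

## Appendix C: Attention Mechanisms

We verify Assumption 2.2 in two cases.

**Associative aggregation.** Suppose that the attention output depends only on $h_i$ and on an ordered product $\prod_{j\le i}\varphi_{i,j}(h_i,h_j)$ in a monoid with at most $2^W$ elements. For fixed $h_i$, the prefix enters through one monoid element. The tuple in Assumption 2.2 therefore takes at most $2^W$ values. This covers hard attention with finite-precision scores and attention accumulated in fixed-point arithmetic.

**Exact softmax.** One coordinate of one head has the form
$$\operatorname{round}\left(\frac{\sum_{j\le i}e^{\chi_{i,j}(h_i,h_j)}\,V_{i,j}(h_i,h_j)}{\sum_{j\le i}e^{\chi_{i,j}(h_i,h_j)}}\right).$$
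Here $\chi$ and $V$ may be arbitrary real functions, and the rounding map is monotone with at most $2^b$ levels. We count sign patterns, in the spirit of Ref. [17].

For fixed $h_i$, the prefix enters through one point of $\mathbb R^2$, consisting of its contributions to the numerator and the denominator. For each of the $m$ continuations, each rounding threshold defines a line in this plane. All $m$ rounded outputs are constant on each face of the resulting arrangement.

An arrangement of $t$ lines has at most $2t^2+1$ faces, counting edges and vertices. With $t\le m2^b$, this is at most $(2m)^{2b+2}$. Multiplying over $Hd$ coordinates proves Assumption 2.2 whenever $W\ge(2b+2)Hd$.

## Appendix D: Gate Complexity and Classical Simulation

**Gates of bounded size.** In regimes (b) and (c) of Corollary 4.4, each token triggers one gate on up to $k$ qubits, where $k$ grows. If the unit cell may also apply Toffoli gates, every gate can be made to act on at most three qubits. Compute the conjunction of the bits in $e_i$ into ancillas, apply $Z^{x_i}$ to the result, and uncompute. This uses at most $k$ ancillas and $3k$ gates. Give each gate its own token, padding to exactly $3k$ tokens per hyperedge.

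Given a classical network for this longer sequence, merge each group of $3k$ positions by concatenating their states. Assumption 2.2 for a merged position follows by multiplying the bounds for its members. The result is a network of the same depth and width $3kW$ for the original task. Theorem 4.3 therefore holds with its width threshold divided by $3k$. In regime (b), a quantum recurrent network with $O(\log\ell)$ qubits and one constant-size gate per token still forces width $\ell^{\Omega(1)}$.

**Simulation.** In regime (b), $2^{O(n)}=\operatorname{poly}(\ell)$ for fixed $L$. State-vector simulation then evaluates the model's output probabilities, and their derivatives in any gate angles, in time polynomial in the sequence length. The classical training proposed in Ref. [1] likewise takes time polynomial in its sequence length $\Theta(n^k)$. In terms of that length, inference there uses $\Theta(\ell^{1/k})$ qubits or qumodes, whereas here it uses $O(\log\ell)$ qubits.
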